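# Classifying the Dubins Cars with a Closed-Form Distance to the Reachable Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzikov's always convergent algorithm for minimum-time interception evaluates the distance from a point to the reachable set of the plant. For the Dubins car, he expressed this distance through the roots of a cubic. We determine how far such a formula extends among cars whose path curvature ranges over an arbitrary interval, normalized to $[\kappa,1]$ with $-1\le\kappa<1$. A closed form may use radicals, elementary functions, quadratures and case distinctions. The distance to the planar reachable set has a closed form at all times in $(0,H]$ if and only if $\kappa=-1$, or $\kappa\in\{1/2,2/3\}$ and $H\le2\pi$. For the two new cars, we give the formula at points outside the reachable set. For every other nonzero fraction $\kappa=p/q$ in lowest terms, an equation of degree at least $2q-p\ge5$ is unavoidable at short times. For zero or irrational $\kappa$, roots of polynomials of any degree do not suffice. Finally, for every car and every positive bound on the target speed, the longest safe step of the algorithm has no closed form on some open set.

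## 1 Introduction

Simple vehicle models are used in guidance because their optimal paths can be written down. Buzikov [1] turned this advantage into a method for intercepting a target with an arbitrary Lipschitz trajectory. The method needs the distance $\rho(t,\mathbf y)$ from a point $\mathbf y$ to the set of positions reachable at time $t$. Its longest safe step is given by a second function, the best universal lower estimator $T$. For the Dubins car [2], he obtained $\rho$ from a cubic equation and found $T$ on a part of its domain. It is natural to try to extend the first formula to other cars and to complete the second.

The existing literature makes both tasks look feasible. The planar reachable set of the Dubins car is known explicitly [3, 4]. Shortest paths have been synthesized for cars with unequal left and right turning radii [5], and reachable sets have been studied for cars that turn in one direction only [6]. The interception method has since been applied to a material point in a viscous medium [7] and to linear plants, where the distance is estimated numerically [8]. Interception of a uniformly moving target by a Dubins car has been reduced to transcendental equations [9]. We know of no earlier formula for $\rho$ for a nonsymmetric car, and of no proof that a formula for $\rho$ or $T$ is impossible.

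Here we settle both questions for cars with curvature in $[\kappa,1]$. Exactly three of them have a closed-form distance on an initial time interval: the symmetric car and the one-sided cars with $\kappa=1/2$ and $\kappa=2/3$. For the last two, the closed form lasts exactly as long as one full turn of minimal radius. In particular, an arbitrarily small steering bias destroys the formula of [1]. For a positive bound on the target speed, $T$ fails to have a closed form on an open set for every car. For the symmetric car, it can have one only where it is given by an arc-and-segment expression of the kind found in [1]. These statements concern exact formulas and do not restrict numerical approximation.

The tools are classical. Galois groups were applied to geometric optimization by Bajaj [10], and to shortest paths in weighted regions in [11]. Our transcendental obstruction descends from Liouville's theorem on Kepler's equation, and we prove it by the method of Rosenlicht [12] and Ax [13]. See [14, 15] for modern accounts. The contribution of this work is to reduce the nearest-point problem to one family of cycloidal curves, to decide solvability throughout that family, and to prove that the unsolvable members really give the distance on open sets.

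Section 2 defines the cars and the notion of a closed form. Section 3 carries out the reduction and studies the cycloidal curves. Section 4 contains the classification and the result on $T$, and Section 5 lists the remaining questions.

## 2 Problem Formulation

We identify the plane with $\mathbb C$ and write $\mathbf y=x+iy$. The plant is
$$
\dot z=ie^{i\theta},\qquad \dot\theta=u\in[\kappa,1],\qquad z(0)=0,\quad\theta(0)=0,
$$
where $u$ is measurable and $-1\le\kappa<1$. Every curvature interval $[u_1,u_2]$ with $u_1<u_2$ takes this form after a change of scale and possibly a reflection. The car of [1] has $\kappa=-1$.

A piece of a path with $u=1$ is denoted by $\mathsf L$, and a piece with $u=\kappa$ by $\mathsf G$. Their signed radii are $1$ and $1/\kappa$. For $\kappa=0$, a piece $\mathsf G$ is straight. A $CS$ path is an arc followed by a segment, and a $CC$ path consists of two arcs. Either piece of these two kinds of path may have length zero.

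The set $\mathcal R(t)$ of all endpoints $z(t)$ is compact, and
$$
\rho(t,\mathbf y)\overset{\rm def}{=}\min_{z\in\mathcal R(t)}|z-\mathbf y|
$$
is $1$-Lipschitz in each argument [1]. Let $v$ bound the speed of the target, and let $\ell\ge0$ be the capture radius. For $\rho(t,\mathbf y)>\ell$, the simple and the best universal lower estimators are
$$
\tau(t,\mathbf y)=t+\frac{\rho(t,\mathbf y)-\ell}{1+v},\qquad
T(t,\mathbf y)=\min\{s\ge t:\ \rho(s,\mathbf y)=v(s-t)+\ell\}. \tag{1}
$$
Iterating either of them along the target trajectory gives a sequence that converges to the minimal interception time [1, Sect. 3].

We use Liouville's notion of representability by quadratures [14]. Let $\mathcal M$ be the field of germs of complex meromorphic functions at a point of $\mathbb R^N$, and let $K_0\subset\mathcal M$ be the field of rational functions.

**Definition 2.1.** Let $k\ge4$. A function is *$k$-explicit* at the point if it is analytic there and its germ belongs to the last field of a finite chain $K_0\subset K_1\subset\dots\subset K_J\subset\mathcal M$. Here $K_j=K_{j-1}(\vartheta_j)$, and each $\vartheta_j$ satisfies one of the following conditions:

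- (E1) all first partial derivatives $\partial\vartheta_j$ lie in $K_{j-1}$;
- (E2) all logarithmic partial derivatives $\partial\vartheta_j/\vartheta_j$ lie in $K_{j-1}$;
- (E3) $\vartheta_j$ is algebraic of degree at most $k$ over $K_{j-1}$.

Step (E1) supplies logarithms, inverse trigonometric functions and integrals. Step (E2) supplies exponentials and radicals of all orders. Every $K_j$ is closed under differentiation. Being $k$-explicit is an open condition on the point, and it is preserved by affine changes of variables.

**Definition 2.2.** The distance has a *closed form at time $t$* if $\rho(t,\cdot)$ is $4$-explicit at every point of a dense subset of the plane.

Thus the formula may change from region to region, and its constants may depend on $t$ and $\kappa$ in any way.

## 3 Distance by Cycloidal Curves

For real $m,\gamma,h$, put
$$
F_m(\gamma,h)\overset{\rm def}{=}e^{-im\gamma}\bigl(\cos\gamma+i(m\sin\gamma+h)\bigr),\qquad
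F_\infty(\gamma,h)\overset{\rm def}{=}-2i\gamma+ie^{i\gamma}(2\sin\gamma+h).
$$
Differentiation gives
$$
\begin{aligned}
\partial_\gamma F_m&=\bigl((m^2-1)\sin\gamma+mh\bigr)e^{-im\gamma},&\partial_hF_m&=ie^{-im\gamma},\\
\partial_\gamma F_\infty&=-(4\sin\gamma+h)e^{i\gamma},&\partial_hF_\infty&=ie^{i\gamma}.
\end{aligned}\tag{2}
$$
Hence $h$ is the signed distance along a normal to the curve $F_m(\cdot,0)$. For finite $m$, this curve is an epicycloid or a hypocycloid, possibly degenerate. For $m=\infty$, it is a cycloid.

**Definition 3.1.** A *branch of type $m$* is the component $h(w)$ of a real-analytic local inverse $w\mapsto(\gamma(w),h(w))$ of $F_m$.

**Definition 3.2.** Fix $t>0$ and $\mathbf y\notin\mathcal R(t)$, and write $\rho=\rho(t,\mathbf y)$. For $\kappa\ne0$, the point $\mathbf y$ *has type $m$* if
$$
w\overset{\rm def}{=}(1+\mathbf y/r)\,e^{-i(t-c)/r}=F_m(\gamma,\pm\rho/r) \tag{3}
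$$
for some $\gamma\in\mathbb R$, $r\in\{1,1/\kappa\}$ and $c\in2\pi\mathbb Z+2\pi\kappa^{-1}\mathbb Z$. For $\kappa=0$, it *has type $\infty$* if $w\overset{\rm def}{=}\mathbf y-it$ equals $F_\infty(\gamma,\pm\rho)$ for some $\gamma$.

### 3.1 Paths to the Nearest Point

Call a path of length $t$ *nearest* if it ends at distance $\rho$ from $\mathbf y\notin\mathcal R(t)$. For such a path, write $\mathbf y-z(t)=\rho\,ie^{i\psi}$, and let $\Lambda$ be the line through $z(t)$ and $\mathbf y$. The signed distance from $z(s)$ to $\Lambda$ is
$$
\sigma(s)=-\int_s^t\sin(\theta(s')-\psi)\,ds'.
$$

Apply the maximum principle [16] to the free-endpoint problem of minimizing $|z(t)-\mathbf y|$. The costate of $z$ is $ie^{i\psi}$, and the costate of $\theta$ is $\sigma$. Therefore $u=1$ where $\sigma>0$, and $u=\kappa$ where $\sigma<0$. This is the familiar switching line of Dubins problems. The maximized Hamiltonian is constant and $\sigma(t)=0$, so
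$$
\cos(\theta-\psi)+\max(\sigma,\kappa\sigma)=\cos\gamma,\qquad \cos\gamma=\cos(\theta(t)-\psi),\quad\gamma\in[0,\pi]. \tag{4}
$$

If $\kappa>0$, the heading is strictly increasing, and (4) gives the rule
$$
u=\kappa\ \text{ where }\cos(\theta-\psi)>\cos\gamma,\qquad u=1\ \text{ where }\cos(\theta-\psi)<\cos\gamma. \tag{5}
$$
For such a car, a nearest path with $\gamma\in\{0,\pi\}$ is a single arc.

**Lemma 3.1.** *Let $\kappa\ne0$, and let a nearest path have $0<\gamma<\pi$. Then it is a finite alternating sequence of arcs $\mathsf L$ and $\mathsf G$. After the first arc, every $\mathsf L$ has length $2\pi-2\gamma$. Every later $\mathsf G$ has length $2\gamma/\kappa$ if $\kappa>0$, and $(2\pi-2\gamma)/|\kappa|$ if $\kappa<0$. The first arc is no longer than the value for its kind.*

*Put $(r,\varsigma)=(1,-1)$ if the first arc is $\mathsf L$, and $(r,\varsigma)=(1/\kappa,1)$ otherwise. If $n_L$ arcs $\mathsf L$ and $n_G$ arcs $\mathsf G$ follow it, then $\mathbf y$ has type*
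$$
m=\varsigma+\frac2r\Bigl(\frac{n_G}{\kappa}-n_L\Bigr). \tag{6}
$$
*Moreover, $|z(t)|\le|r|(2+|m|)$.*

*Proof.* At a zero of $\sigma$, (4) gives $\theta-\psi\equiv\pm\gamma\pmod{2\pi}$ and $\dot\sigma=\pm\sin\gamma\ne0$. So there are finitely many zeros, and the sign of $\sigma$ changes at each interior one. Since $\kappa\neq0$, (4) also shows that $\sigma$ vanishes whenever $\theta-\psi\equiv\pm\gamma$.

Between consecutive zeros, an arc $\mathsf L$ therefore takes $\theta-\psi$ from $\gamma$ to $2\pi-\gamma$. An arc $\mathsf G$ takes it from $-\gamma$ to $\gamma$ if $\kappa>0$, and to $\gamma-2\pi$ if $\kappa<0$. The first arc is a terminal part of such an arc. This proves the claims about lengths.

An arc of signed radius $r'$ from heading $\theta_0$ to heading $\theta_1$ has displacement $r'(e^{i\theta_1}-e^{i\theta_0})$. The later arcs $\mathsf L$ and $\mathsf G$ thus contribute $-2ie^{i\psi}\sin\gamma$ and $2i\kappa^{-1}e^{i\psi}\sin\gamma$, respectively. The first arc ends at a heading congruent to $\psi+\varsigma\gamma$. Summing displacements and lengths, we obtain
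$$
z(t)+r=re^{i\psi}(\cos\gamma+im\sin\gamma),\qquad t=r(\psi+m\gamma)+c,
$$
with $c\in2\pi\mathbb Z+2\pi\kappa^{-1}\mathbb Z$. The first identity bounds $|z(t)|$. Adding $\rho\,ie^{i\psi}$ to it and eliminating $\psi$ gives (3). ∎

**Lemma 3.2.** *Let $\kappa\ne0$, $\{r_1,r_2\}=\{1,1/\kappa\}$, $m=2r_2/r_1-1$ and $w=(1+\mathbf y/r_1)e^{-it/r_1}$. Consider the path of length $t$ made of an arc of radius $r_1$, followed by an arc of radius $r_2$ and length $2r_2\beta$. It ends at distance $|r_1|\,|w-F_m(\beta,0)|$ from $\mathbf y$. If it is nearest, both arcs have positive length and $\sin\beta\ne0$, then $w=F_m(\beta,\pm\rho/r_1)$.*

*If a single arc $\mathsf L$ or $\mathsf G$ is a nearest path, then $\mathbf y$ has type $1$ with $c=0$.*

*Proof.* The first arc turns through $\alpha=(t-2r_2\beta)/r_1$, so the endpoint is
$$
-r_1+(r_1-r_2)e^{i\alpha}+r_2e^{i(\alpha+2\beta)}=r_1\bigl(e^{it/r_1}F_m(\beta,0)-1\bigr).
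$$
At an interior minimum over $\beta$, the vector $w-F_m(\beta,0)$ is orthogonal to $(m^2-1)\sin\beta\,e^{-im\beta}$, by (2). Since $m\ne\pm1$, it is a real multiple of $ie^{-im\beta}$, as claimed. The last assertion follows from $F_1(\gamma,h)=1+ihe^{-i\gamma}$. ∎

**Lemma 3.3.** *Fix $t$. Suppose that every point of a nonempty open set $\mathcal O$ has a type in a countable set $\mathcal N$. Then $\mathcal O$ contains a disc on which $\rho(t,\cdot)$ is a branch of some type $m\in\mathcal N$, up to a nonzero factor and an affine change of variables.*

*Proof.* There are countably many choices of $m,r,c$ and the sign in Definition 3.2. By Sard's theorem, the critical values of $F_m$ form a countable union of compact null sets. Its regular points are covered by countably many compact sets, near each of which $F_m$ is an analytic diffeomorphism.

Since $\rho$ is continuous, $\mathcal O$ is thus a countable union of relatively closed sets. Each of them is either null or a set on which $\rho$ agrees with one rescaled branch. By Baire's theorem, one of them contains a disc. ∎

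### 3.2 Solvability of the Branches

For finite $m$, the equation $w=F_m(\gamma,h)$ implies
$$
we^{im\gamma}+\bar we^{-im\gamma}=e^{i\gamma}+e^{-i\gamma},\qquad h=-i(we^{im\gamma}-\cos\gamma)-m\sin\gamma. \tag{7}
$$
If $m$ is rational, write $(1+m)/2=a/b$ in lowest terms with $b>0$, and put $\zeta=e^{2i\gamma/b}$. The first equation becomes
$$
w\zeta^a+\bar w\zeta^{b-a}=\zeta^b+1. \tag{8}
$$
After negative powers are cleared, its degree is
$$
n(m)\overset{\rm def}{=}\max(b,|2a-b|)=b\max(1,|m|).
$$

The next two lemmas are versions of classical results [12–14]. We prove them in the form needed here.

**Lemma 3.4.** *Let a germ $\zeta$ be a root of a polynomial of degree $n$ over $K_0$ with Galois group $S_n$. If $4\le k<n$, then $\zeta$ is not $k$-explicit.*

*Proof.* We show that the Galois group over every $K_j$ contains $A_n$, so that the polynomial has no root in $K_j$. A transcendental step leaves the group unchanged.

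Suppose that $\vartheta_j$ is algebraic of degree $\nu$. In case (E1), the germ $\nu\vartheta_j-\operatorname{Tr}\vartheta_j$ has zero derivatives, so the step is trivial. In case (E2), the same holds for $\vartheta_j^\nu/\operatorname{Norm}\vartheta_j$, so $\vartheta_j^\nu\in K_{j-1}$. The extension is then cyclic, and the new group contains the commutator subgroup $A_n$ of the old one.

In case (E3), the new group meets $A_n$ in a subgroup of index less than $n$. The simple group $A_n$ has no proper subgroup of such index. ∎

**Lemma 3.5.** *Let $\gamma$ be a nonconstant analytic germ such that $U=e^{i\gamma}$ is $k$-explicit for some $k$. Let either* (a) *$W=\gamma$, or* (b) *$W=e^{im\gamma}$ with $m$ irrational. Suppose that $W$ is algebraic over $K_0(U)$. Then there is an algebraically closed field $K$ with $K_0\subset K\subset\overline{\mathcal M}$ and $U\notin K$ such that:*

- *in case* (a), *$W\in K$;*
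- *in case* (b), *$W^B/U^A\in K$ for some integers $A$ and $B>0$.*

*Proof.* Suppose first that $U$ is transcendental over $K_0$. Take the first $j$ for which $U$ is algebraic over $K_j$, and put $K=\overline{K_{j-1}}$ and $\vartheta=\vartheta_j$. Then $\vartheta$ is transcendental over $K$, so it satisfies (E1) or (E2).

If instead $U$ is algebraic over $K_0$, let $\vartheta$ be a variable on which $U$ depends. Let $K$ be the algebraic closure of the field of rational functions in the other variables. Then $\vartheta$ satisfies (E1) over $K$.

In both situations, $U\notin K$, and $E=K(\vartheta,U,W)$ is the function field of a smooth projective curve over $K$. The partial derivatives extend uniquely to $\overline{\mathcal M}$ and preserve $K$ and $E$. Let $D$ be the derivation of $E$ over $K$ with $D\vartheta=1$ in case (E1), and $D\vartheta=\vartheta$ in case (E2). Its commutator with any partial derivative $\partial$ vanishes on $K$ and on $\vartheta$, hence on $E$.

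Consider the following differential on the curve:
$$
\omega=\frac{dU}U-i\,dW\quad\text{in case (a)},\qquad \omega=m\frac{dU}U-\frac{dW}W\quad\text{in case (b)}.
$$
Let $g$ be its value on $D$. In case (a), $\partial g=D(\partial U/U-i\,\partial W)=0$ for every $\partial$. In case (b), likewise, $\partial g=D(m\,\partial U/U-\partial W/W)=0$. Hence $g\in\mathbb C$. Thus $\omega=g\,d\vartheta$ in case (E1), and $\omega=g\,d\vartheta/\vartheta$ in case (E2).

The residue of $\omega$ at a point $P$ is $\operatorname{ord}_PU$ in case (a), and $m\operatorname{ord}_PU-\operatorname{ord}_PW$ in case (b). It is nonzero at a zero $P_0$ of $U$. An exact differential has no residues, so (E1) is impossible. Consequently, $K\supset K_0$ and $\omega=g\,d\vartheta/\vartheta$.

In case (a), it follows that $dW$ has at most simple poles. Then $W$ has no poles, and $W\in K$.

In case (b), put $B=\operatorname{ord}_{P_0}U$ and $A=\operatorname{ord}_{P_0}W$. Every residue of $g\,d\vartheta/\vartheta$ is a rational multiple of the residue $mB-A$ at $P_0$. Since $m$ is irrational, $(\operatorname{ord}_PU,\operatorname{ord}_PW)$ is proportional to $(B,A)$ for every $P$. Hence $W^B/U^A$ has neither zeros nor poles and lies in $K$. ∎

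**Theorem 3.1.** *Let $k\ge4$, and let $h$ be a branch of type $m$, considered at any point of its domain. If $m$ is rational, then $h$ is $k$-explicit if and only if $k\ge n(m)$. If $m$ is irrational or $m=\infty$, then $h$ is not $k$-explicit.*

*Proof.* Write $w=w_1+iw_2$. Then $K_0=\mathbb C(w,\bar w)$, with $w$ and $\bar w$ algebraically independent. For finite $m$, (2) gives
$$
e^{im\gamma}=\partial h/\partial w_2+i\,\partial h/\partial w_1.
$$
So if $h$ is $k$-explicit, then so is $W=e^{im\gamma}$. The same follows for $U=e^{i\gamma}$, which satisfies a quadratic equation over $K_0(W)$ by (7).

*Rational $m$.* If $k\ge n(m)$, adjoin $\zeta$ and its square root $e^{i\gamma/b}$. Both $U$ and $W$ are integer powers of this root, and (7) gives $h$.

Conversely, if $h$ is $k$-explicit, then so is $\zeta$, because $\zeta^b=U^2$. By Lemma 3.4, it suffices to show that (8) has Galois group $S_n$ whenever $n=n(m)\ge5$. In this case $2a\ne b$. Consider the plane curve
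$$
\zeta\mapsto[\zeta^a:\zeta^{b-a}:\zeta^b+1],\qquad\zeta\in\mathbb C\setminus\{0\}.
$$
If $\zeta$ and $\epsilon\zeta$ have the same image, then $\epsilon^{2a-b}=1$ and $\epsilon^b\zeta^b+1=\epsilon^a(\zeta^b+1)$. For a fixed $\epsilon$, the last equation has infinitely many solutions only if $\epsilon^a=\epsilon^b=1$, that is, only if $\epsilon=1$. The parametrization is therefore birational onto its image. The roots of (8) correspond to the intersections of this image with a general line.

We now use the uniform position theorem [17, Ch. III, §1]: the monodromy group of the intersection of an irreducible complex plane curve with a general line is the full symmetric group. This monodromy group equals the Galois group [18], which proves the claim.

*Irrational $m$.* Suppose that $h$ is $k$-explicit. By (7), Lemma 3.5(b) applies. Choose $\xi$ with $\xi^B=U$. Then $\xi$ is transcendental over $K$, and $W=\lambda\xi^A$ with $\lambda\in K$. Equation (7) becomes an identity of Laurent polynomials over $K$:
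$$
w\lambda\,\xi^A+\bar w\lambda^{-1}\xi^{-A}=\xi^B+\xi^{-B}.
$$
It forces $|A|=B$ and $w\lambda=\bar w\lambda^{-1}=1$. Hence $w\bar w=1$ identically, which is false.

*The case $m=\infty$.* Suppose that $h$ is $k$-explicit. By (2), the gradient of $h$ gives $U=e^{i\gamma}$, so $U$ is $k$-explicit. The equation $w=F_\infty(\gamma,h)$ implies $2\gamma=-w_2-w_1\cot\gamma$. Lemma 3.5(a) then gives a field $K$ with $\gamma\in K$ and $U\notin K$. But $\gamma\in K$ implies $\cot\gamma\in K$, and hence $U\in K$. ∎

## 4 Classification of the Cars

It remains to find which types give the distance on open sets. We shall use one observation twice. Since $\mathcal R(t)$ is bounded, every open interval of angles admits a distant disc on which the angle $\psi$ of every nearest path lies in that interval.

### 4.1 Short Times

**Theorem 4.1.** *Let $-1\le\kappa<1$ and $0<t\le1$. There is a disc outside $\mathcal R(t)$ such that the following holds at each of its points, for every $k\ge4$.*

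1. *If $\kappa=p/q\ne0$ in lowest terms with $q>0$, then $\rho(t,\cdot)$ is $k$-explicit if and only if $k\ge2q-p$.*
2. *If $\kappa$ is zero or irrational, then $\rho(t,\cdot)$ is not $k$-explicit.*

*Proof.* We find an open set on which every nearest path is $\mathsf{LG}$ with $0<\gamma<\pi$ if $\kappa\ne0$, and on which every point has type $\infty$ if $\kappa=0$. By (6), the word $\mathsf{LG}$ gives type $m=2/\kappa-1$. For $\kappa=p/q$, we have $b=|p|$ and $|m|>1$, so $n(m)=2q-p$. Lemma 3.3 and Theorem 3.1 then complete the proof.

*The case $\kappa>0$.* Take a disc on which $\kappa t/2<\psi<\kappa t$. Since $\theta(t)\in[\kappa t,t]$, we have $\gamma=\theta(t)-\psi\in(0,1)$. If $\gamma\ge\psi$, rule (5) makes the whole path $\mathsf G$. Then $\gamma=\kappa t-\psi<\psi$, a contradiction. Hence $\gamma<\psi$, and (5) gives $\mathsf{LG}$.

*The open set for $\kappa\le0$.* Let $\Gamma$ be the path $\mathsf G$ of length $t$ if $\kappa<0$, and the path $\mathsf L$ of length $t$ if $\kappa=0$. Let $z_\Gamma$ be its endpoint. Let $\mathcal O$ consist of the points strictly between $\Gamma$ and its chord that lie at distance less than a small $\delta$ from $z_\Gamma$.

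Along any path of length $t\le1$, the ordinate increases, with $d(\sin\theta)/dy=u$ and $dx/dy=-\tan\theta$. Hence $\kappa y\le\sin\theta\le y$, and at each height the path lies between the two curves of extreme curvature. It cannot enter the open disc bounded by the circle of $\Gamma$. Thus $\mathcal O$ is disjoint from $\mathcal R(t)$.

For $\mathbf y\in\mathcal O$, a nearest path ends within $2\delta$ of $z_\Gamma$. It is not $\Gamma$ itself. Indeed, the line through $z_\Gamma$ and $\mathbf y$ crosses $\Gamma$ at an interior point, so $\sigma$ would change sign while the control stayed constant.

We also record what happens if $\gamma\in\{0,\pi\}$. At the first zero of $\sigma$, the path is tangent to $\Lambda$ by (4). Before that instant, the control is constant.

*The case $\kappa<0$.* Suppose that $\gamma\in\{0,\pi\}$. Then $\Lambda$ is tangent either to the circle of $\Gamma$, or to the circle of $\mathsf L$ at a point $e^{i\alpha}-1$ with $0\le\alpha\le t$. The first is impossible because $\mathbf y$ is inside that circle. The second means that $(x+1)\cos\alpha+y\sin\alpha=1$. However, $\operatorname{Im}z_\Gamma\ge\sin t>\tan(t/2)$, so for small $\delta$ we have $x>0$ and $y>\tan(t/2)$. This gives
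$$
(x+1)\cos\alpha+y\sin\alpha>\cos\alpha+\tan(\alpha/2)\sin\alpha=1.
$$
Therefore $0<\gamma<\pi$, and Lemma 3.1 applies.

Let $t_L$ be the total length of the arcs $\mathsf L$. The function $\Delta(s)=\theta(s)-\kappa s$ is nonnegative and $2$-Lipschitz, with $\Delta(0)=0$ and $\Delta(t)\ge t_L$. Comparing the abscissas of the endpoints, we get
$$
2\delta\ge\int_0^t(\sin\theta-\sin\kappa s)\,ds\ge\cos1\int_0^t\Delta\,ds\ge\frac{\cos1}4\,t_L^2.
$$
If $n_L\ge1$, the path has at most $n_L+1\le2n_L$ arcs $\mathsf G$. Lemma 3.1 then gives $t\le(1+2/|\kappa|)t_L$, which is impossible for small $\delta$. So $n_L=0$. The single arc $\mathsf L$ has $t_L=t$, and the single arc $\mathsf G$ was excluded above. The path is therefore $\mathsf{LG}$.

*The case $\kappa=0$.* Suppose that $\gamma\in\{0,\pi\}$. Then (4) gives $\dot\sigma=0$ wherever $\sigma<0$. Since $\sigma(t)=0$, it follows that $\sigma\ge0$ throughout. So $\Lambda$ is tangent to the circle of $\Gamma$, which is impossible.

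Hence $0<\gamma<\pi$, and the zeros of $\sigma$ are simple. On a straight piece, $\sigma$ is affine and cannot vanish at both ends. Only the first piece can therefore be straight, and the path is $\mathsf L$, $\mathsf G$ or $\mathsf{GL}$. The first is $\Gamma$, and the second ends too far from $z_\Gamma$ when $\delta$ is small.

So the path is $\mathsf{GL}$. Let its arc have length $2\beta$. The line $\Lambda$ contains both ends of this arc, whence
$$
\mathbf y=i(t-2\beta)+ie^{i\beta}(2\sin\beta\pm\rho).
$$
Thus $\mathbf y$ has type $\infty$. ∎

Since $2q-p\ge q+1$, the inequality $2q-p\le4$ requires $q\le3$. Among the nonzero fractions in $[-1,1)$, it holds exactly for $-1$, $1/2$ and $2/3$.

### 4.2 The Three Solvable Cars

For $\kappa=-1$, the formula is given in [1, Sect. 4.2]. We need its structure later, so we derive it from the theorem of Cockayne and Hall [3]: for this car, every boundary point of $\mathcal R(t)$ is the end of a $CS$ or $CC$ path of length $t$.

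**Lemma 4.1.** *Let $\kappa=-1$, $t>0$ and $\mathbf y\notin\mathcal R(t)$. Then $\mathbf y$ is the end of a $CS$ path of length $t+\rho(t,\mathbf y)$, or it has type $1$ or $-3$ with $c=0$.*

*Proof.* Choose a nearest path of the form $CS$ or $CC$. If it has no segment of positive length, apply Lemma 3.2. When $\sin\beta=0$, we have $F_{-3}(\beta,0)=1$, so the endpoint is also the end of a single arc.

Otherwise, $\sigma$ vanishes on the segment, and $\mathbf y$ lies on the line of the segment. Replace a part of the segment of length $4\epsilon$ by four arcs of length $\epsilon$, turning left, right, right and left. This moves the endpoint backward along the line by $4(\epsilon-\sin\epsilon)$. Since the original path is nearest, $\mathbf y$ must lie ahead of its endpoint. Extending the segment by $\rho$ reaches $\mathbf y$. ∎

The lengths of $CS$ paths to $\mathbf y$ are elementary functions of $\mathbf y$, while $n(1)=1$ and $n(-3)=3$. This recovers the closed form of [1]. We now give the formulas for the other two cars.

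**Table 1.** Equations for the two solvable one-sided cars

| $\kappa$ | $(r_1,r_2)$ | $m$ | $\zeta$ | Equation |
|---|---|---|---|---|
| $1/2$ | $(1,2)$ | $3$ | $e^{2i\beta}$ | $w\zeta^3-\zeta^2-\zeta+\bar w=0$ |
| $1/2$ | $(2,1)$ | $0$ | $e^{i\beta}$ | $\zeta^2-(w+\bar w)\zeta+1=0$ |
| $2/3$ | $(1,3/2)$ | $2$ | $e^{i\beta}$ | $w\zeta^4-\zeta^3-\zeta+\bar w=0$ |
| $2/3$ | $(3/2,1)$ | $1/3$ | $e^{2i\beta/3}$ | $\zeta^3-w\zeta^2-\bar w\zeta+1=0$ |

**Theorem 4.2.** *Let $\kappa\in\{1/2,2/3\}$, $0<t\le2\pi$ and $\mathbf y\notin\mathcal R(t)$. For each of the two rows of Table 1 with this $\kappa$, put $w=(1+\mathbf y/r_1)e^{-it/r_1}$. Let $\mathcal B$ consist of $0$, $t/(2r_2)$, and those $\beta$ between them that satisfy the equation of the row. Then*
$$
\rho(t,\mathbf y)=\min_{\text{rows}}\ \min_{\beta\in\mathcal B}\ r_1|w-F_m(\beta,0)|. \tag{9}
$$
*In particular, the distance has a closed form at time $t$.*

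*Proof.* By Lemma 3.1, two consecutive arcs after the first turn through $2\pi$ in total. A nearest path with three or more arcs would therefore have $t\ge\theta(t)>2\pi$. So a nearest path has at most two arcs, and Lemma 3.2 expresses $\rho$ as the minimum of $r_1|w-F_m(\beta,0)|$ over both rows and $0\le\beta\le t/(2r_2)$.

An interior minimizer has $0<\beta<\pi$. By Lemma 3.2, it satisfies (8), which is the equation in the table. This proves (9).

Every point outside $\mathcal R(t)$ thus has type $1$ or a type in the table, and $n(m)\le4$ for all these types. By Lemma 3.3 and Theorem 3.1, $\rho(t,\cdot)$ is $4$-explicit on a dense subset of the complement of $\mathcal R(t)$. It vanishes in the interior, and the boundary of a closed set is nowhere dense. ∎

Suppose that $\ell>0$ and the target is initially outside the capture set. By the Lipschitz bounds, all iterates of $\tau$ satisfy $\rho\ge\ell$. Formula (9) therefore suffices to run the algorithm of [1] for these cars up to time $2\pi$, without any test of membership in $\mathcal R(t)$.

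### 4.3 Long Times

**Theorem 4.3.**

1. *If $\kappa\in\{1/2,2/3\}$ and $2\pi<t\le2\pi+1$, then there is a disc on which $\rho(t,\cdot)$ is nowhere $4$-explicit.*
2. *For every rational $\kappa\in(0,1)$, there is $C>0$ with the following property. For all sufficiently large $t$, there is a disc on which $\rho(t,\cdot)$ is nowhere $k$-explicit for $4\le k\le Ct$.*

*Proof.* 1. Put $\epsilon=t-2\pi$ and $\mu=1/\kappa-1\in\{1,1/2\}$. Take a disc on which $\epsilon/6<\psi<\epsilon/4$. Let $\Theta$ be the total angle turned on the arcs $\mathsf G$ of a nearest path, so that $t=\theta(t)+\mu\Theta$.

Since $t/2\le\theta(t)\le t$, we have $\theta(t)-\psi\in(\pi,3\pi)$. By (4), $\theta(t)=\psi+2\pi\pm\gamma$ with $\gamma<\pi$.

Suppose that $\theta(t)=\psi+2\pi-\gamma$, which includes the case $\gamma=0$. Rule (5) gives $\Theta=\min(\psi,\gamma)+\gamma$. Then $\epsilon=\psi-\gamma+\mu\Theta\le2\psi<\epsilon$, a contradiction.

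Hence $\gamma>0$ and $\theta(t)=\psi+2\pi+\gamma$. Now (5) gives
$$
\epsilon=\psi+\gamma+\mu\bigl(\min(\psi,\gamma)+3\gamma\bigr).
$$
The right side increases with $\gamma$ and equals $(2+4\mu)\psi$ at $\gamma=\psi$. This determines the path in both cases.

- For $\kappa=1/2$, we have $6\psi>\epsilon$, so $\gamma<\psi$. The path is $\mathsf{LGLG}$, and (6) gives $m=5$.
- For $\kappa=2/3$, we have $4\psi<\epsilon$, so $\gamma>\psi$. The path is $\mathsf{GLG}$, and (6) gives $m=5/3$.

Since $n(5)=n(5/3)=5$, Lemma 3.3 and Theorem 3.1 prove the claim.

2. A half-turn $\mathsf G$ followed by a half-turn $\mathsf L$ restores the heading and moves the car by $2(1/\kappa-1)$. Repeating this manoeuvre shows that $M=\max_{z\in\mathcal R(t)}|z|$ grows at least linearly with $t$.

Consider the open set of points $\mathbf y$ with $|\mathbf y|>M$ and $\rho(t,\mathbf y)<1$. It is nonempty, and its nearest paths satisfy $|z(t)|>M-1$. For large $t$, these paths are not single arcs. Lemma 3.1 therefore gives each such point a rational type with
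$$
n(m)\ge|m|\ge\kappa(M-1)-2.
$$
Lemma 3.3 and Theorem 3.1 apply again. ∎

**Theorem 4.4.** *Let $-1\le\kappa<1$ and $H>0$. The distance has a closed form at every time $t\in(0,H]$ if and only if*
$$
\kappa=-1,\qquad\text{or}\qquad\kappa\in\{1/2,\,2/3\}\ \text{ and }\ H\le2\pi.
$$

*Proof.* Sufficiency follows from the formula of [1] and Theorem 4.2. Theorem 4.1 excludes all other values of $\kappa$. Theorem 4.3 excludes $H>2\pi$ for the two one-sided cars. ∎

### 4.4 The Best Universal Lower Estimator

We now regard $T$ as a function of $(t,x,y)$ on the open set where $t>0$ and $\rho(t,\mathbf y)>\ell$. For $v>0$ it is finite, because $\rho(s,\mathbf y)\le|\mathbf y|+2$ for all $s$.

**Theorem 4.5.** *Let $v>0$ and $\ell\ge0$.*

1. *For every $\kappa\in[-1,1)$, there is a nonempty open set on which $T$ is analytic but nowhere $k$-explicit, for any $k$.*
2. *Let $\kappa=-1$, and let $T$ be $k$-explicit at a point for some $k$. Then, throughout a neighbourhood of that point,*
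$$
T(t,\mathbf y)=t+\frac{V-t-\ell}{1+v}, \tag{10}
$$
*where $V$ is the length of a $CS$ path ending at $\mathbf y$.*

*Proof.* Both parts rest on the following observation.

(∗) *If $T$ is analytic near a point, $e^{iT}$ is algebraic over $K_0(T)$, and $T$ is algebraic over $K_0(e^{iT})$, then $T$ is not $k$-explicit there for any $k$.*

Indeed, $T$ is not constant, since otherwise only the right side of $\rho(T,\mathbf y)=v(T-t)+\ell$ would depend on $t$. If $T$ were $k$-explicit, then $e^{iT}$ would be $k'$-explicit for some $k'$. Lemma 3.5(a) would give an algebraically closed field containing $K_0(T)$ but not $e^{iT}$, which is impossible.

1. Let $\eta(s)=e^{is}-1$ be the end of the arc $\mathsf L$ of length $s\le1$. Suppose that $\mathbf y-\eta(s)$ is a positive multiple of $ie^{i\psi}$ with $s<\psi<\pi/2$. Every path satisfies $-1\le\theta(s')\le s'$ for $s'\le s$, and hence $\cos(\theta(s')-\psi)\le\cos(s'-\psi)$. So $\eta(s)$ maximizes the component along $ie^{i\psi}$ over $\mathcal R(s)$. It follows that $\rho(s,\mathbf y)=|\mathbf y-\eta(s)|$. The derivative of this expression in $s$ is $-\cos(\psi-s)<0$.

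Put $\mathbf y_0=\eta(1/2)+(\ell+v/4)\,ie^{i}$. For $0\le s\le1/2$, the vector
$$
\mathbf y_0-\eta(s)=\int_s^{1/2}ie^{is'}ds'+(\ell+v/4)\,ie^{i}
$$
has $\psi\in(s,1]$. By compactness, the condition $s<\psi<\pi/2$ persists for $\mathbf y$ near $\mathbf y_0$ and for $s$ in a slightly longer interval.

On this set, $\rho(s,\mathbf y)-v(s-t)-\ell$ is analytic and has a negative derivative in $s$. It vanishes at $(s,t,\mathbf y)=(1/2,1/4,\mathbf y_0)$. Thus, near $(1/4,\mathbf y_0)$, we have $\rho(t,\mathbf y)>\ell$, the function $T$ is analytic, and
$$
(\mathbf y+1-e^{iT})(\bar{\mathbf y}+1-e^{-iT})=\bigl(v(T-t)+\ell\bigr)^2.
$$
This relation gives both algebraicity conditions in (∗).

2. Take a ball around the point on which $T$ is $k$-explicit. Equation (10) says that $\mathbf y$ is the end of a $CS$ path of length $T+v(T-t)+\ell$, which is a closed condition. Suppose that it fails somewhere, and hence on a smaller ball.

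Apply Lemma 4.1 at time $T$. At each point of the smaller ball,
$$
w=(1+\mathbf y/r)e^{-iT/r}=F_m(\gamma,h),\qquad h=\pm\bigl(v(T-t)+\ell\bigr)\ne0, \tag{11}
$$
with $r=\pm1$ and $m\in\{1,-3\}$. Taking absolute values gives
$$
|1+\mathbf y/r|^2=1+(m^2-1)\sin^2\gamma+2mh\sin\gamma+h^2.
$$
Thus $e^{i\gamma}$ is a root of one of finitely many polynomials over $\mathbb C[t,x,y,T]$, each with a nowhere vanishing leading coefficient. On a still smaller ball, all their roots are analytic. Each choice of $r$, $m$, the sign and the root satisfies (11), with real $\gamma$, on a closed set. One of these finitely many sets has an interior point.

Near that point, $e^{i\gamma}$ is algebraic over $K_0(T)$, and by (11) so is $e^{iT}$. Conversely, the first equation of (7) is a nontrivial equation for $e^{i\gamma}$ over $K_0(e^{iT})$. For $m=1$, this uses $|w-1|=|h|\ne0$. The second equation of (7) then shows that $h$, and hence $T$, is algebraic over $K_0(e^{iT})$. This contradicts (∗). ∎

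## 5 Conclusion and Further Work

We have located the limits of the explicit results of [1] within the family of Dubins cars. The symmetric car is the only one whose distance function has a closed form at all times. Two one-sided cars have one up to time $2\pi$, and no other car has one on any initial interval (Theorems 4.2 and 4.4). For rational $\kappa\in(0,1)$, the degree of the required equations grows at least linearly with time (Theorem 4.3). For a positive bound on the target speed, the partial formula of [1] for the best estimator cannot be completed, even with roots of arbitrary polynomials (Theorem 4.5).

The normal form is still useful for computation. For $w\ne0$, the first equation of (7) reads
$$
m\gamma\pm\arccos(\cos\gamma/|w|)\equiv-\arg w\pmod{2\pi}.
$$
The derivative of the left side can vanish only where $\sin^2\gamma=m^2(|w|^2-\cos^2\gamma)$. For $m\ne\pm1$, the roots can therefore be bracketed explicitly and found by bisection, whether or not they have a closed form.

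Two questions remain. Theorem 4.4 classifies time intervals that start at zero, and we have not determined, for each car, all individual times at which a closed form exists. It would also be interesting to classify the distance functions for lateral interception, where the final heading is prescribed and the reachable set is three-dimensional.

## References

1. Buzikov, M.: Computing the minimum-time interception of a moving target. arXiv:2210.03439 (2022)
2. Dubins, L.E.: On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. Amer. J. Math. 79, 497–516 (1957)
3. Cockayne, E.J., Hall, G.W.C.: Plane motion of a particle subject to curvature constraints. SIAM J. Control 13, 197–220 (1975)
4. Buzikov, M.E., Galyaev, A.A.: Time-minimal interception of a moving target by Dubins car. Autom. Remote Control 82 (2021)
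5. Bakolas, E., Tsiotras, P.: Optimal synthesis of the asymmetric sinistral/dextral Markov–Dubins problem. J. Optim. Theory Appl. 150, 233–250 (2011)
6. Patsko, V.S., Fedotov, A.A.: Reachable set at a certain time for a Dubins car in the case of a one-sided turn. Trudy Inst. Mat. Mekh. UrO RAN 24(1) (2018)
7. Buzikov, M.E., Mayer, A.M.: Minimum-time interception of a moving target by a material point in a viscous medium. Automatica (2024)
8. Buzikov, M.E., Mayer, A.M.: Numerical methods for solving minimum-time problem for linear systems. arXiv:2410.20963 (2024)
9. Zheng, Y., Chen, Z., Shao, X., Zhao, W.: Time-optimal guidance to intercept moving targets by Dubins vehicles. arXiv:2012.11855 (2020)
10. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete Comput. Geom. 3, 177–191 (1988)
11. De Carufel, J.-L., Grimm, C., Maheshwari, A., Owen, M., Smid, M.: A note on the unsolvability of the weighted region shortest path problem. arXiv:1305.5209 (2013)
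12. Rosenlicht, M.: On the explicit solvability of certain transcendental equations. Publ. Math. IHÉS 36, 15–22 (1969)
13. Ax, J.: On Schanuel's conjectures. Ann. of Math. 93, 252–268 (1971)
14. Khovanskii, A.: Topological Galois Theory. Springer (2014)
15. Jaoui, R., Kirby, J.: Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248 (2025)
16. Lee, E.B., Markus, L.: Foundations of Optimal Control Theory. Wiley (1967)
17. Arbarello, E., Cornalba, M., Griffiths, P.A., Harris, J.: Geometry of Algebraic Curves, Vol. I. Springer (1985)
18. Harris, J.: Galois groups of enumerative problems. Duke Math. J. 46, 685–724 (1979)
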